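# A Short Proof of the Optimal Competitive Ratio and Robustification for Peak-Minimizing EV Charging

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator must charge electric vehicles (EVs) before their deadlines while keeping its peak purchase from the grid low. The horizon is finite and slotted, charging is divisible and has no rate limit, and demand stays within predicted intervals that narrow over time. For this model, Zhao, Lin and Chen determined the optimal competitive ratio of deterministic online algorithms. They computed it by convex programming, and showed that clipping any algorithm's purchases to a suitable interval makes it optimally competitive. We give a shorter, self-contained proof of these results. First, the apparently bi-level formula for the ratio reduces to one linear program, so no convexification is needed. For rational data, this gives the exact ratio in polynomial time. Second, when the ratio is finite, the lower end of the clipping interval is exactly the threshold above which the most conservative optimal algorithm can take over. The key lemma of the original analysis, that the interval never becomes empty, then follows without calculation.**

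## I. Introduction

EV charging can be shifted in time, which makes it useful for absorbing fluctuations in renewable supply. Consider an aggregator that has its own renewable generation and background load, and that pays for its largest purchase from the grid. It wants to spread the charging evenly, but it learns future demand only gradually. Buying early may create a needless peak, while waiting may force a larger one near the deadlines. The competitive ratio measures this difficulty by comparing the online peak with the best peak in hindsight.

When all demand is known, the problem is settled by interval conditions and earliest-deadline-first (EDF) service [4][5]. Without predictions, and over unbounded horizons, the optimal deterministic ratio is $e$ [6]. For unit jobs, it is attained by scaling the offline optimum of the jobs seen so far [7]. Zhao, Lin and Chen developed such a rule, Estimated Peak Scaling (EPS), for EV charging with reservations [3].

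In [1][2], the same authors introduced the 2-level increasing precision model (2-IPM) of day-ahead and intra-day predictions. Their main result gives a computable formula for the optimal ratio. It also gives, in each slot, an interval $[\alpha_t,\beta_t]$ of purchases that preserve this ratio. Any heuristic can then be *robustified* by clipping it to that interval.

The only proof of this result that we know is theirs, and it has two technical parts. One convexifies a fractional program whose denominator is itself defined by optimization. The other proves $\alpha_t\le\beta_t$ by following the backlog through an induction with a case split and a contradiction. This paper removes both parts.

First, on the *computational* side, the inner and outer optimizations work in the same direction, so they can be merged over one polyhedron. Farkas' lemma then gives a single linear program for the ratio. Dualizing a worst-case constraint is standard in robust optimization [12]. The closest related computation is that of Mo, Lin, Chen and Qin [8], who place offline problems inside linear-fractional programs for a storage problem without job deadlines.

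Second, on the *algorithmic* side, we show that a purchase is at least $\alpha_t$ *if and only if* EPS can take over in the next slot and finish all demand. The necessary direction underlies the derivation of $\alpha_t$ in [1]. It is the sufficient direction that shortens the proof: after such a purchase, the next EPS purchase is always admissible. Keeping a backup plan available is a familiar idea from safety filters and shielding [10][11], and is related to the safe dispatch sets of [9]. Here the backup plan recovers exactly the bounds of [1].

Section II gives the model and states the theorem. Section III determines and computes the optimal ratio. Section IV treats the optimal algorithms and robustification. Section V compares the two proofs, and Section VI concludes.

## II. System Model

We use the model of [1]. There are $T$ slots. An amount $a_{i,j}\ge0$ of EV demand arrives in slot $i$ and is due by the end of slot $j$, where $i\le j\le T$. It may be divided arbitrarily among slots $i,\dots,j$. The background load minus the renewable supply in slot $t$ is $b_t$, which may be negative. The vector $\mathbf x(t)=(a_{t,t},\dots,a_{t,T},b_t)$ is revealed at the start of slot $t$.

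### A. Predictions and Uncertainty

Under 2-IPM, day-ahead bounds $\hat{\mathbf x}^L(0,t),\hat{\mathbf x}^U(0,t)$ and a width $W(u_t,t)$ are known in advance. Intra-day bounds $\hat{\mathbf x}^L(u_t,t),\hat{\mathbf x}^U(u_t,t)$ are revealed in a prescribed slot $u_t\le t$. They satisfy

$$
\begin{gathered}
\hat{\mathbf x}^L(0,t)\le\hat{\mathbf x}^L(u_t,t)\le\mathbf x(t)\le\hat{\mathbf x}^U(u_t,t)\le\hat{\mathbf x}^U(0,t),\\
\hat{\mathbf x}^U(u_t,t)-\hat{\mathbf x}^L(u_t,t)\le W(u_t,t).
\end{gathered}\tag{1}
$$

A *trace* $Z$ lists all demands and intra-day bounds. The traces satisfying (1) and $a_{i,j}\ge0$ form a polyhedron $\mathcal Z$, which we assume to be nonempty. We write $Z'\sim_t Z$ if $Z,Z'\in\mathcal Z$ agree on every coordinate revealed by slot $t$.

*Remark 1:* The proofs never use the particular form of (1). They apply to any nonempty polyhedron of traces whose coordinates are revealed in prescribed slots. This includes the case of several intra-day predictions [1, Remark 5].

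### B. Objective

In slot $t$, the aggregator buys $E_t\ge0$. It must have $E_t\ge b_t$, and it can give up to $E_t-b_t$ to the waiting EVs. Unused energy is discarded. EDF serves as much waiting demand as possible, in order of deadline.

A purchase profile $(E_1,\dots,E_T)$ *suffices* for an instance if some way of using it meets all demand on time. Increasing its entries preserves this property. Let $\mathrm{OPT}(Z)$ be the least peak $\max_tE_t$ of a profile that suffices for $Z$.

An online algorithm is deterministic, and it acts identically in slots $1,\dots,t$ on traces $Z'\sim_tZ$. For $\eta\in[0,\infty)$, it is *$\eta$-competitive* if, on every $Z\in\mathcal Z$, it meets all demand on time with a peak of at most $\eta\,\mathrm{OPT}(Z)$.

### C. A Motivating Example

Let $T=2$ and $b_1=0$, and let the only EV demand be $a_{1,2}=2$. The load $b_2=b\in[0,2]$ is unknown until slot 2. Then $\mathrm{OPT}=1+b/2$.

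Suppose that we aim for the ratio $4/3$. Since $b=0$ is possible, we need $E_1\le4/3$. To bound $E_1$ from below, imagine buying the largest permitted amount in slot 2. This plan succeeds exactly when

$$E_1+\tfrac43(1+b/2)\ge2+b\qquad\text{for all }b\in[0,2],$$

that is, when $E_1\ge4/3$. The lower bound thus comes with a plan for finishing the job. Section IV shows that this holds in general.

### D. Notation and Main Theorem

Throughout, $I$ and $J$ range over intervals of slots, and empty sums are zero. The net demand that must be served within $I$ is

$$D_I(Z)=\sum_{t\in I}b_t+\sum_{[i,j]\subseteq I}a_{i,j}.\tag{2}$$

For a target ratio $\eta$, define

$$P_t(Z)=\inf_{Z'\sim_tZ}\mathrm{OPT}(Z'),\qquad\beta_t(Z)=\eta P_t(Z).\tag{3}$$

Both are known in slot $t$, and $0\le P_t(Z)\le\mathrm{OPT}(Z)$. The EPS algorithm buys $\beta_t$ in slot $t$ and serves by EDF. Let

$$\eta^*=\max_I\ \sup_{Z\in\mathcal Z}\ \frac{\max\{D_I(Z),0\}}{\sum_{t\in I}P_t(Z)},\tag{4}$$

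where $0/0=0$ and $x/0=\infty$ for $x>0$. This is the ratio $\eta_Y^*$ of [1], with conventions added for degenerate cases. Thus $\eta\ge\eta^*$ if and only if

$$D_I(Z)\le\sum_{t\in I}\beta_t(Z)\qquad\text{for all }I\text{ and all }Z\in\mathcal Z.\tag{5}$$

Finally, consider a run on $Z$ just before the purchase in slot $t$. Let $r_{t,d}$ be $b_t$ plus the waiting EV demand with deadline at most $d$, including new arrivals. Define

$$\alpha_t=\max_{t\le d\le T}\Big\{r_{t,d}+\sup_{Z'\sim_tZ}\Big(D_{[t+1,d]}(Z')-\sum_{s=t+1}^d\beta_s(Z')\Big)\Big\}.\tag{6}$$

For $\eta=\eta^*$, $\alpha_t$ and $\beta_t$ are the bounds (17) and (12) of [1].

***Theorem 1:*** Under the model above, let $\eta\in[0,\infty)$.

**(a)** An $\eta$-competitive algorithm exists if and only if $\eta\ge\eta^*$. In that case, EPS is one.

**(b)** The ratio $\eta^*$ is the value of one linear program of polynomial size, which is infeasible exactly when $\eta^*=\infty$. In each slot, $\alpha_t$ and $\beta_t$ are obtained from at most $T$ linear programs of polynomial size. For rational inputs, all these values can be computed exactly in polynomial time.

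**(c)** Let $\eta\ge\eta^*$. Every $\eta$-competitive algorithm, whatever its service order, satisfies

$$\alpha_t\le E_t\le\beta_t\tag{7}$$

in every slot. Conversely, if an algorithm has obeyed (7) and served by EDF in all slots before $t$, then $\alpha_t\le\beta_t$. An algorithm that always obeys (7) and serves by EDF is $\eta$-competitive.

**(d)** Let $\eta\ge\eta^*$, and let any online rule propose purchases $y_t\ge0$. Buying $\max\{\alpha_t,\min\{y_t,\beta_t\}\}$ and serving by EDF is $\eta$-competitive.

Parts (a), (c) and (d) are the results of [1], where the algorithms are stated for $\eta=\eta^*$. Part (b) replaces the convex programs of [1] by linear ones.

## III. The Optimal Competitive Ratio

We need one classical fact about scheduling [4], which also appears as [1, Lemma 1].

***Lemma 2:*** For any instance and any purchase profile $E$, the following are equivalent:

1. $E$ suffices.
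2. $\sum_{t\in I}E_t\ge D_I$ for every interval $I$.
3. EDF meets all demand on time using $E$.

*Proof:* See the Appendix. ∎

A profile that suffices still does so when every entry is raised to its peak. Applying Lemma 2 to constant profiles therefore gives

$$p\ge\mathrm{OPT}(Z)\iff p\ge0\ \text{ and }\ |J|\,p\ge D_J(Z)\text{ for all }J.\tag{8}$$

### A. A Tight Lower Bound

The argument of this subsection is that of [1][3].

*Proof of Theorem 1(a):* An $\eta$-competitive algorithm has $E_t(Z)=E_t(Z')\le\eta\,\mathrm{OPT}(Z')$ for every $Z'\sim_tZ$. Taking the infimum gives

$$E_t(Z)\le\beta_t(Z).\tag{9}$$

Its purchases suffice, so Lemma 2 gives (5). Conversely, if (5) holds, then EPS meets all demand by Lemma 2, and its peak is at most $\eta\,\mathrm{OPT}(Z)$. ∎

### B. Linearization of Problem (4)

In $D_I-\eta\sum_{t\in I}P_t$, each infimum $P_t$ carries a minus sign. An adversary who maximizes this expression can therefore choose the traces in those infima along with $Z$.

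Accordingly, let $Q$ be the set of vectors $w=(Z,Z^1,\dots,Z^T,p_1,\dots,p_T)$ such that

$$Z,Z^t\in\mathcal Z,\qquad Z^t\sim_tZ,\qquad p_t\ge\mathrm{OPT}(Z^t)\qquad(1\le t\le T).\tag{10}$$

By (8), these are polynomially many linear constraints. Hence $Q=\{w:Mw\le h\}$ for an explicit $M$ and $h$, and $Q$ is nonempty. Define vectors $f_I,g_I$ by

$$f_I^{\top}w=D_I(Z),\qquad g_I^{\top}w=\sum_{t\in I}p_t.$$

We use two textbook facts [14]:

- *Farkas' lemma, affine form.* If $\{w:Mw\le h\}$ is nonempty, then $c^\top w\le0$ holds throughout it if and only if some $\lambda\ge0$ satisfies $M^\top\lambda=c$ and $h^\top\lambda\le0$.
- Linear programs with rational data can be solved exactly in polynomial time.

*Proof of Theorem 1(b):* Once $Z$ is fixed, (10) constrains the pairs $(Z^t,p_t)$ independently of one another, and the infimum of $p_t$ is $P_t(Z)$. Hence, for $\eta\ge0$,

$$D_I(Z)-\sum_{t\in I}\beta_t(Z)=\sup\big\{(f_I-\eta g_I)^\top w:\ w\in Q\text{ has first component }Z\big\}.\tag{11}$$

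Condition (5) thus says that $(f_I-\eta g_I)^\top w\le0$ on $Q$ for every $I$. By Farkas' lemma, the finite values $\eta\ge\eta^*$ are exactly the feasible values of $\eta$ in

$$
\begin{aligned}
\min_{\eta\ge0,\ \lambda_I\ge0}\quad&\eta\\
\text{subject to}\quad&M^\top\lambda_I+\eta g_I=f_I,\quad h^\top\lambda_I\le0\quad\text{for all }I.
\end{aligned}\tag{12}
$$

This is the required linear program.

In slot $t$, add to $Q$ the equations that fix the revealed coordinates of its first component. Minimizing $p_t$ over this polyhedron gives $P_t$, and hence $\beta_t$. For $d>t$ and $I=[t+1,d]$, maximizing $(f_I-\eta g_I)^\top w$ over it gives the supremum in (6), by (11). For $d=t$, that supremum is zero. ∎

## IV. Optimal Algorithms and Robustification

Fix a finite $\eta\ge\eta^*$, so that (5) holds.

### A. Purchases after Which EPS Can Take Over

Consider a run on $Z$ that reaches slot $t$ without missing a deadline. Each $Z'\sim_tZ$ defines a *residual instance* on slots $t,\dots,T$. In this instance, all EV demand now waiting arrives in slot $t$ with its original deadlines. The background terms and later arrivals are those of $Z'$.

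Call a purchase $y\ge0$ *safe* if, for every $Z'\sim_tZ$, the *backup plan*

$$\big(y,\ \beta_{t+1}(Z'),\dots,\beta_T(Z')\big)$$

suffices for the residual instance of $Z'$.

***Lemma 3:*** A purchase $y\ge0$ is safe if and only if $y\ge\alpha_t$.

*Proof:* Apply Lemma 2 to the residual instance. The conditions for intervals starting after $t$ hold by (5). The condition for $[t,d]$ is

$$y+\sum_{s=t+1}^d\beta_s(Z')\ge r_{t,d}+D_{[t+1,d]}(Z').$$

By (6), this holds for all $d\ge t$ and all $Z'\sim_tZ$ exactly when $y\ge\alpha_t$. ∎

*Proof of Theorem 1(c):* Take an $\eta$-competitive algorithm. The upper bound in (7) is (9). On every $Z'\sim_tZ$, the algorithm reaches slot $t$ in the same state and buys the same $E_t$. It then finishes the residual instance with purchases of at most $\beta_s(Z')$, again by (9). Thus $E_t$ is safe, and Lemma 3 gives $E_t\ge\alpha_t$.

For the converse, proceed slot by slot. In slot 1, the backup plan of $\beta_1$ is EPS itself. So $\beta_1$ is safe by part (a), and $\alpha_1\le\beta_1$.

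Suppose that the algorithm reaches slot $t$ without missing a deadline, obeys (7), and serves by EDF. By Lemmas 3 and 2, EDF carries out the backup plan of $E_t$ successfully on every $Z'\sim_tZ$. The algorithm has just executed the first slot of that schedule, so it has met all demand due in slot $t$.

If $t<T$, the rest of the same schedule shows that $(\beta_{t+1}(Z'),\dots,\beta_T(Z'))$ suffices for what remains. This applies in particular to every $Z'\sim_{t+1}Z$, and for those traces it is the backup plan of $\beta_{t+1}(Z)$. Hence $\beta_{t+1}$ is safe, that is, $\alpha_{t+1}\le\beta_{t+1}$.

An algorithm that always obeys (7) and serves by EDF therefore meets all demand. Its peak is at most $\max_t\beta_t\le\eta\,\mathrm{OPT}(Z)$. ∎

### B. Robustifying a Given Algorithm

*Proof of Theorem 1(d):* If (7) has held in all earlier slots, then $\alpha_t\le\beta_t$ by part (c). The clipped purchase thus satisfies (7) as well. It is nonnegative because $y_t$ and $\beta_t$ are. So (7) holds in every slot, and part (c) applies. ∎

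*Remark 2:* By part (c), clipping changes a proposal only if no $\eta$-competitive algorithm could make that purchase in the same state. The good average-case performance reported in [1] is an empirical finding, and is not part of Theorem 1.

## V. Comparison with the Original Proof

Table I shows what replaces each step of [1]. The model, the formulas and the algorithms are all due to [1]–[3], but no result of those papers is assumed.

**TABLE I. Steps of the two proofs.**

| Step | Proof in [1] | Proof here |
|---|---|---|
| EDF feasibility | Lemma 1: contradiction, with two cases on the preceding busy period | One recursion, unrolled |
| Value of the ratio | Lemmas 2 and 3, Theorem 4, and EPS | The same argument |
| Computation | Lemmas 5 and 6: a perspective transformation, exactness of a relaxation, and convexity of partial minimization | The polyhedron (10) and Farkas' lemma |
| Optimal algorithms | Lemmas 7–9: a derivation of $\alpha_t$, then an induction on backlog inequalities with a case split and a contradiction | Lemma 3; the induction only drops the first slot of a schedule |

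The shorter argument also needs fewer hypotheses. The convexification in [1, Lemma 5] requires a denominator that is positive everywhere and a numerator that is positive somewhere. These conditions can fail when renewable supply may cover all demand. Program (12) requires neither.

## VI. Conclusion

Under 2-IPM, the optimal deterministic competitive ratio is the value of one linear program. When it is finite, a purchase below the EPS level preserves it exactly when EPS can take over afterwards. This yields both the class of optimal algorithms and the robustification guarantee. The argument relies on EDF being the right service order for every possible future. Charging-rate limits and storage fall outside Lemma 2, and finding an equally exact backup plan for them is a natural next question.

## Appendix

### Proof of Lemma 2

*Proof:* Statement 3 implies statement 1 by definition. Statement 1 implies statement 2, because all EV demand whose window lies in $I$ must be served from $\sum_{t\in I}(E_t-b_t)$.

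Assume statement 2. One-slot intervals give $E_t\ge b_t$, so EDF can be run, keeping any overdue demand in the queue. Fix a deadline $d$. For $t\le d$, let $q_t$ be the waiting EV demand with deadline at most $d$ at the end of slot $t$. EDF serves this demand first, so it obeys Lindley's recursion [13]:

$$q_0=0,\qquad q_t=\max\Big\{0,\ q_{t-1}+b_t+\sum_{j=t}^da_{t,j}-E_t\Big\}.$$

Unrolling the recursion and using statement 2, we obtain

$$q_d=\max\Big\{0,\ \max_{1\le i\le d}\Big(D_{[i,d]}-\sum_{t=i}^dE_t\Big)\Big\}=0.$$

Since $d$ was arbitrary, EDF meets every deadline. ∎
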